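\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[lined,ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xbf}{\bm{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Limits of Class Balancing by Predictive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study samplers that decide whether to collect each measurement of a stream before seeing it, using forecasts built from the measurements already collected. Chiu et al.\ proposed such a sampler for health monitoring and observed that it raises the share of rare classes in the collected data. We ask how large this gain can be for a class of prevalence $p$. For stationary Gaussian streams, we reduce the question to a deterministic problem of linear prediction: at how many epochs, per collected sample, can the forecast explain a fraction $1/\log(1/p)$ of the variance? If correlations decay like $a^k$, the optimal gain is $(1+o(1))\log\log(1/p)/(2\log(1/a))$. If they decay like $k^{-\alpha}$ with $0<\alpha<1$, as in fractional Gaussian noise, the optimal gain is polylogarithmic in $1/p$. We determine it up to a constant factor and find a phase transition at $\alpha=1/2$. The upper bounds hold for every class and every sampler, however long it is allowed to wait. As a consequence, covering $T$ epochs of such a stream at a fixed radius takes $T^{1-o(1)}$ samples, whereas polylogarithmically many suffice with exact predictions.
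\end{abstract}

\noindent\textbf{Keywords:} Active learning, predictive sampling, class imbalance, coreset.

\section{Introduction}

Data collected for health monitoring are dominated by a few common states, and the states of most interest are often rare. When each measurement costs sensor energy, it is attractive to correct this imbalance during collection. Chiu et al.~\cite{Chiu24} proposed \emph{predictive coreset construction} for wireless body area networks. A coordinator forecasts the next measurements and polls the sensors only when a forecast is far from the samples it already holds. In their experiments, the collected set was markedly more balanced across classes than the stream, although no label was used.

This scheme contains a feedback loop. If all the sensors are remote, the forecaster sees only the collected samples, so each skipped measurement degrades the forecasts that justify the next skips. The experiments in~\cite{Chiu24} run this loop. The analysis there takes the prediction error as a given parameter and does not address class balance.

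We ask \emph{by what factor a sampler in this loop can raise the share of a rare class}. For a class of prevalence $p$, uniform sampling gives a factor of $1$, and a balanced training set requires a factor of order $1/p$. One might hope to approach $1/p$ by waiting for favorable forecasts, but the sampler has to pay for the samples that tell it when to stop waiting. We quantify this tradeoff. For the standard Gaussian models of short and long memory, the best factor is doubly logarithmic and polylogarithmic in $1/p$, respectively.

\subsection{Related Work}

\textbf{Coreset-based active learning.} Sener and Savarese~\cite{Sener18} select samples for labeling by covering a known unlabeled pool. Chiu et al.~\cite{Chiu24} replace the pool by forecasts and prove a coverage guarantee under Gaussian errors of a given variance. Their evidence for class balancing is empirical. \emph{To our knowledge, the attainable amount of balancing has not been bounded before.}

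\textbf{Sampling-constrained detection.} Adaptive sampling has been used to detect changes~\cite{Banerjee13} and to search for rare sequences~\cite{Tajer12}. Cao~\cite{Cao26} recently showed that free covariates reduce detection delay relative to every rule that uses only its own paid observations. The closest work is by Chandar and Tchamkerten~\cite{Chandar18}. They plant an i.i.d.\ transient of length $n$ in an i.i.d.\ background and show that a sampling rate of $\omega(1/n)$ suffices to detect it, while $o(1/n)$ does not. Our long-memory sampler borrows their idea of successive confirmation phases at increasing rates. \emph{In our problem nothing is planted: the available warning must be derived from the dependence in the stream, and the upper bound must cover every class.}

\textbf{Sampling and forecasting of dependent processes.} Sampling times have been optimized for estimation error in linear systems~\cite{Rabi09,Soleymani16} and for fractional Brownian motion~\cite{Cui23}. In queueing theory, conditions are known under which sampled averages equal time averages~\cite{Wolff82}; we ask how far apart the two can be pushed. Hallerberg et al.~\cite{Hallerberg06} showed that larger increments of a fully observed autoregressive process are easier to predict. \emph{Our samplers exploit the same effect, but pay for every observation used in a forecast.}

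\subsection{Summary of Contributions}

1) We introduce the \emph{forecast reach} of a Gaussian source, which depends only on its covariance function, and use it to bound the balancing gain of every sampler. The bound is non-asymptotic, and its constants do not depend on the dimension or the time horizon. We also give a simple bound for arbitrary Markov sources.

2) We give a two-stage sampler that matches the Gaussian bound up to a power of $\log\log(1/p)$ whenever the reach satisfies a doubling condition.

3) We close this gap for two standard families. Under exponentially decaying correlations we find the optimal gain with its leading constant. Under long memory we find its exact order, which changes form at Hurst index $3/4$. For both families we deduce that a coreset covering the whole stream needs nearly linearly many samples.

\textbf{Roadmap.} The model is set up in Section~\ref{sec:form}. The upper bounds follow in Section~\ref{sec:theory}, the sampler in Section~\ref{sec:alg}, and the two source families in Section~\ref{sec:eval}. Section~\ref{sec:concl} lists what remains open. \textbf{The long-memory sampler and all proofs are in Appendix~\ref{app}.}

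\section{Background and Formulation}\label{sec:form}

\subsection{Source Model}

The source is a stationary sequence $(\xbf_t)_{t\in\mathbb{Z}}$ in $\mathbb{R}^d$, with one sample per epoch. As in~\cite{Chiu24}, a \emph{class} is described by a measurable regression function $\eta:\mathbb{R}^d\to[0,1]$, the probability that a sample belongs to the class. We impose no smoothness on $\eta$. The \emph{prevalence} of the class is $p:=\E\eta(\xbf_0)$. Logarithms are natural, and throughout
\[
\Lambda:=\log(1/p).
\]
By a \emph{Gaussian source} we mean a stationary Gaussian sequence normalized so that $\xbf_t\sim\mathcal{N}(\bm 0,\bm I)$. We write $R(k):=\E[\xbf_k\xbf_0^\top]$.

\subsection{Problem: Class Balancing in Closed Loop}

A \emph{sampler} has a horizon $T$ and a random seed $U$ independent of the source. At each epoch $t=1,\dots,T$ it chooses $I_t\in\{0,1\}$, and it observes $\xbf_t$ if $I_t=1$. The choice $I_t$ must be measurable with respect to
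\[
\cF_{t-1}:=\sigma\big(U,\ (I_s,I_s\xbf_s)_{s\le t-1}\big).
\]
The set of collected epochs is $S:=\{t:I_t=1\}$, and we assume $\E|S|>0$. The sampler may know $\eta$ and the law of the source.

\begin{definition}
The \emph{balancing gain} of a sampler for a class $\eta$ of prevalence $p$ is
\[
\frac{\E\sum_{t\in S}\eta(\xbf_t)}{p\,\E|S|}.
\]
We denote by $G(p)$ its supremum over all horizons, all samplers, and all classes of prevalence $p$.
\end{definition}

Clearly $1\le G(p)\le 1/p$. The gain equals the \emph{recall} $\E\sum_{t\in S}\eta(\xbf_t)/(pT)$ divided by the \emph{sampling ratio} $\E|S|/T$. Capturing half of a class therefore requires a sampling ratio of at least $1/(2G(p))$.

\emph{Remark 1:} The model contains Algorithm~1 of~\cite{Chiu24} when all sensors are remote (their Case~1 and their prototype). This holds for any window size, radii and weight bound, and for any forecaster that is fixed in advance or updated from the collected samples. Initial samples from the stream count as collected.

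\emph{Remark 2:} The absence of free side information is essential. Suppose the sampler also sees a standard normal $z_t$ that is jointly Gaussian with a scalar source $x_t$, with correlation $\rho>0$. If it collects exactly when $z_t\ge u/\rho$, each collected sample lies in the class $\{x\ge u\}$ with probability at least $1/2$. Its gain is then at least $1/(2p)$.

\section{Theoretical Foundation}\label{sec:theory}

\subsection{Bound on the Balancing Gain}

Consider a Gaussian source. For a finite set $A\subset\mathbb{Z}$, let
\[
V_t(A):=\E\big\|\E[\xbf_t\mid \xbf_s:\ s\in A,\ s\le t]\big\|^2 .
\]
This is the variance of $\xbf_t$ explained by the samples in $A$ up to epoch $t$. It equals $d$ minus the total mean squared error of the best forecast, and it equals $d$ if $t\in A$.

\begin{definition}
The \emph{forecast reach} at level $v\in(0,1/2]$ is
\[
H(v):=\sup_{0<|A|<\infty}\frac{|\{t\in\mathbb{Z}:\ V_t(A)\ge v\}|}{|A|}\ \in[1,\infty].
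\]
\end{definition}

The function $H$ is nonincreasing. Its definition involves neither classes nor adaptive decisions, yet it limits every sampler.

\begin{theorem}\label{thm:converse}
For each integer $k\ge1$ there is a constant $C_k$, depending only on $k$, such that for every Gaussian source and all $p\in(0,1/4]$, $\epsilon\in(0,1]$ and $v\in(0,1/2]$,
\begin{equation}\label{eq:converse}
G(p)\le(1+\epsilon)\left[H(v)+C_k\Big(\frac{\Lambda}{\epsilon^2}\Big)^{k}\int_0^v w^{k-1}H(w)\,dw\right].
\end{equation}
\end{theorem}

\emph{Remark 1:} The critical level is $v\approx1/\Lambda$. A tail class of prevalence $p$ lies about $\sqrt{2\Lambda}$ standard deviations from the mean. Ahead of a sample from this class, a forecast that explains variance $v$ is displaced by about $\sqrt{2\Lambda v}$ of its own standard deviations. It gives no useful warning if $\Lambda v\ll1$.

\emph{Remark 2:} The difficulty is that a patient sampler sees arbitrarily many weak forecasts, some of which are favorable by chance. We follow the conditional probability of the class as a martingale and stop it when the explained variance first reaches $v$, which must happen if the sample is ever collected. The chance that the martingale has risen by then is charged to the samples already paid for. Martingales of this kind come from Gaussian isoperimetry~\cite{Barthe00,Eldan15}. The free exponent $k$ is needed under long memory, where the integral can diverge for $k=1$.

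\subsection{Implication for Non-Gaussian Sources}

Theorem~\ref{thm:converse} also bounds the gain for any source $\phi(\xbf_t)$ obtained from a Gaussian source by a measurable map, such as clipping or quantization. Indeed, samplers and classes for $\phi(\xbf_t)$ are also samplers and classes for $\xbf_t$.

For sources that switch between regimes, a more elementary bound is available. Consider a stationary Markov source with kernel $P$ and marginal $\pi$. Its \emph{separation distance} $\operatorname{sep}(k)$~\cite{Aldous87} is the least $s\ge0$ such that $P^k(\xbf,\cdot)\ge(1-s)\pi$ for all $\xbf$.

\begin{proposition}\label{prop:markov}
Every stationary Markov source satisfies $G(p)\le1+\sum_{k\ge1}\operatorname{sep}(k)$ for all $p$. For every $\tau\ge1$, there is a source for which this bound equals $\tau$ and $G(p)\to\tau$ as $p\to0$.
\end{proposition}

\section{Algorithm Design}\label{sec:alg}

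We next show that the forecast reach can be converted into gain. The target is the \emph{outlier class} $\{\|\xbf\|\ge u\}$, with $u$ chosen to give prevalence $p$.

\subsection{Sampling by Pilots and Triggers}

Algorithm~\ref{alg:pilot} always collects a fixed set $A$ of \emph{pilot} epochs and uses them to watch a larger set $\cT$. For $t\in\cT\setminus A$, let $\hat{\xbf}_t:=\E[\xbf_t\mid\xbf_s:s\in A,\ s<t]$. Let $\rho_t^2$ be the largest eigenvalue of the covariance matrix of $\hat{\xbf}_t$, with unit eigenvector $\bm e_t$. The trigger is the standard normal variable $Z_t:=\bm e_t^\top\hat{\xbf}_t/\rho_t$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Finite sets $A\subseteq\cT$ of positive epochs with $V_t(A)>0$ on $\cT$, threshold $\theta$}
\Output{Collected samples}
\For{$t\in\cT$ in increasing order}{
\lIf{$t\in A$}{collect $\xbf_t$}
\lElseIf{$|Z_t|\ge\theta$}{collect $\xbf_t$}
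}
\caption{Pilot-Triggered Sampling}\label{alg:pilot}
\end{algorithm}

Each $Z_t$ is a linear function of the earlier pilots whose coefficients can be computed in advance. A decision thus takes $O(d|A|)$ operations and uses no labels.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:achieve}
For every $d$ and $\epsilon\in(0,1)$ there is a constant $K$ with the following property. Consider a Gaussian source, $v\in(0,1/2]$ and $p$ with $v\Lambda\ge K$. If $V_t(A)\ge v$ for all $t\in\cT$, then for a suitable $\theta$, Algorithm~\ref{alg:pilot} satisfies:
\begin{enumerate}
\item $\Pr\{t\in S\mid\|\xbf_t\|\ge u\}\ge1-\epsilon$ for every $t\in\cT$;
\item $\E|S|\le|A|+\epsilon e^{-v\Lambda/K}|\cT|$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:achieve}
G(p)\ge\frac{1-\epsilon}{1+\epsilon}\,\min\big\{H(v),\ e^{v\Lambda/K}\big\}.
\end{equation}
\end{theorem}

Together, Theorems~\ref{thm:converse} and~\ref{thm:achieve} show that $G(p)$ is close to $H(1/\Lambda)$.

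\begin{corollary}\label{cor:law}
Fix a Gaussian source.
\begin{enumerate}
\item Suppose $H$ is finite and $H(v/2)\le2^bH(v)$ for some $b$ and all $v\le1/2$. Then there is a constant $C$ such that, for all small $p$,
\[
\tfrac12\,H\Big(\frac{C\log\Lambda}{\Lambda}\Big)\le G(p)\le C\,H\Big(\frac1\Lambda\Big).
\]
The two sides differ by a factor of $O((\log\Lambda)^b)$.
\item Suppose $H(v)\sim c\log(1/v)$ as $v\to0$, with $c>0$. Then $G(p)\sim c\log\Lambda$ as $p\to0$.
\end{enumerate}
\end{corollary}

\section{Performance Evaluation}\label{sec:eval}

We now evaluate $G(p)$ analytically for two families of sources. The source is fixed and $p\to0$. We write $\asymp$ for equality up to positive constant factors that may depend on the source.

\subsection{Sources with Short Memory}

We call a Gaussian source \emph{nondegenerate} if, for some $c_0>0$, the joint covariance matrix of any finite set of distinct samples is at least $c_0\bm I$. This holds if the spectral density is bounded below.

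\begin{theorem}\label{thm:short}
If a nondegenerate Gaussian source satisfies $\|R(k)\|^{1/k}\to a\in(0,1)$ as $k\to\infty$, then
\[
G(p)=(1+o(1))\,\frac{\log\log(1/p)}{2\log(1/a)}.
\]
\end{theorem}

\emph{Remark:} The theorem covers first-order vector autoregressions with nonsingular innovations and spectral radius $a$. Adding independent white Gaussian measurement noise leaves $a$ unchanged, although it can make the one-step forecast arbitrarily poor. To leading order, the gain therefore depends on how long correlations last and not on the one-step prediction error.

\subsection{Sources with Long Memory}

For $0<\alpha<1$, we say that a scalar Gaussian source has \emph{memory exponent} $\alpha$ if its covariance and its spectral density $f$ satisfy
\[
R(k)\asymp(1+|k|)^{-\alpha}\quad(k\in\mathbb{Z}),\qquad f(\omega)\asymp|\omega|^{\alpha-1}\quad(0<|\omega|\le\pi).
\]
Fractional Gaussian noise with Hurst index $1-\alpha/2$ is an example.

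\begin{theorem}\label{thm:long}
A source with memory exponent $\alpha$ has $G(p)\asymp\psi(\Lambda)$, where
\[
\psi(z):=\begin{cases}
z^{1/(2\alpha)} & \text{if } \alpha>1/2,\\
z\log z & \text{if } \alpha=1/2,\\
z^{(1-\alpha)/\alpha} & \text{if } \alpha<1/2.
\end{cases}
\]
Moreover, for each fixed $\epsilon>0$, the class $\{x\ge u\}$ of prevalence $p$ can be collected over long horizons with recall at least $1-\epsilon$ and sampling ratio $O(1/\psi(\Lambda))$.
\end{theorem}

\emph{Remark:} The transition reflects where the first warning comes from. For $\alpha>1/2$, the most recent pilot is about as informative as all the pilots together. For $\alpha<1/2$, the first warning comes from averaging on the order of $\Lambda$ pilots, none of which is unusual by itself. At $\alpha=1/2$, a logarithmic number of time scales contribute equally. The lower bound uses a multi-stage version of Algorithm~\ref{alg:pilot}, given in Appendix~\ref{app:cascade}.

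\subsection{Cost of Covering the Stream}

The coreset guarantee of~\cite{Chiu24} asks that the collected samples form a \emph{$\delta$-cover}, meaning that every sample lies within distance $\delta$ of a collected one. With exact predictions, their threshold policy keeps a $\delta$-separated set. The first $T$ samples of a Gaussian source lie in a ball of radius $O(\sqrt{\log T})$ with high probability, so this set has $O((\log T)^{d/2})$ points. In closed loop, the cost is far higher.

\begin{corollary}\label{cor:cover}
Fix $\delta>0$ and a source as in Theorem~\ref{thm:short} or~\ref{thm:long}. Any sampler whose collected samples form a $\delta$-cover of $\{\xbf_1,\dots,\xbf_T\}$ with probability at least $1/2$ has $\E|S|\ge T^{1-o(1)}$ as $T\to\infty$.
\end{corollary}

\emph{Remark:} These asymptotic statements do not conflict with the gains measured in~\cite{Chiu24}, where the rarest classes have prevalence near $1\%$. They show that, in these models, the gain cannot keep pace as a class becomes rarer.

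\section{Conclusion}\label{sec:concl}

We bounded the class balancing available to a sampler that forecasts from its own samples, and showed that the bound is tight for standard Gaussian models of short and long memory. In both cases the optimal gain is far below the order $1/p$ needed for a balanced set, which a patient sampler can reach with one weakly correlated local signal. It remains open whether the gap in Corollary~\ref{cor:law}(1) is necessary for some sources, and whether the optimal gain can be attained without knowing the covariance function.

\begin{thebibliography}{99}\small
\bibitem{Aldous87} D.~Aldous and P.~Diaconis. Strong uniform times and finite random walks. \emph{Adv. Appl. Math.} 8, 1987.
\bibitem{Banerjee13} T.~Banerjee and V.~V. Veeravalli. Data-efficient quickest change detection in minimax settings. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{Barthe00} F.~Barthe and B.~Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.
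\bibitem{Cao26} Y.~Cao. The first-order value of free covariates in budgeted risk monitoring. arXiv:2611.00576, 2026.
\bibitem{Chandar18} V.~Chandar and A.~Tchamkerten. Sampling constrained asynchronous communication: How to sleep efficiently. \emph{IEEE Trans. Inf. Theory} 64, 2018. arXiv:1501.05930.
\bibitem{Chiu24} C.-C. Chiu, T.~Nguyen, T.~He, S.~Wang, B.-S. Kim, and K.-I. Kim. Active learning for WBAN-based health monitoring. In \emph{ACM MobiHoc}, 2024. arXiv:2408.02849.
\bibitem{Cui23} X.~Cui and A.~Chronopoulou. Optimal sampling for estimation of fractional Brownian motion. arXiv:2304.07661, 2023.
\bibitem{Eldan15} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.
\bibitem{Hallerberg06} S.~Hallerberg, E.~G. Altmann, D.~Holstein, and H.~Kantz. Precursors of extreme increments. arXiv:physics/0604167, 2006.
\bibitem{Rabi09} M.~Rabi, G.~V. Moustakides, and J.~S. Baras. Adaptive sampling for linear state estimation. arXiv:0904.4358, 2009.
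\bibitem{Revuz99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{Sener18} O.~Sener and S.~Savarese. Active learning for convolutional neural networks: A core-set approach. In \emph{ICLR}, 2018.
\bibitem{Slepian62} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.} 41, 1962.
\bibitem{Soleymani16} T.~Soleymani, S.~Hirche, and J.~S. Baras. Optimal stationary self-triggered sampling for estimation. In \emph{IEEE CDC}, 2016.
\bibitem{Tajer12} A.~Tajer and H.~V. Poor. Quick search for rare events. arXiv:1210.2406, 2012.
\bibitem{Talagrand96} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 1996.
\bibitem{Wolff82} R.~W. Wolff. Poisson arrivals see time averages. \emph{Oper. Res.} 30, 1982.
\end{thebibliography}

\appendix
\section{Appendix}\label{app}

We repeatedly use that $\Pr\{|\xi|\ge\theta\}\le e^{-\theta^2/2}$ for a standard normal $\xi$ and $\theta\ge0$. Unnamed positive constants $c,C$ may depend on the source and may change from line to line.

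\subsection{Multi-stage Sampler for Long Memory}\label{app:cascade}

Fix a source with memory exponent $\alpha$. We first build one trigger that serves a whole block of epochs.

\begin{lemma}\label{lem:window}
Let $L,B,W$ be powers of two with $L\le B\le W/2$ and $W\le L^{1/(1-\alpha)}$. For $s\in B\mathbb{Z}$, let $Z$ be the sum $\sum_{i=B/L}^{W/L}i^{-\alpha}x_{s-iL}$, scaled to unit variance. Then for every $t\in[s,s+B)$,
\[
\Cov(Z,x_t)\ge c\,L^{-\alpha}\sqrt{\Sigma},\qquad\text{where }\Sigma:=\sum_{i=B/L}^{W/L}i^{-2\alpha}.
\]
\end{lemma}
\begin{proof}
The lag between $t$ and $s-iL$ is at most $B+iL\le2iL$. The unscaled sum thus has covariance at least $cL^{-\alpha}\Sigma$ with $x_t$. Its variance is at most $\Sigma$ times the largest row sum of the covariance matrix of the samples used. This row sum is at most $1+C\sum_{i=1}^{W/L}(iL)^{-\alpha}\le1+CW^{1-\alpha}/L\le1+C$.
\end{proof}

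\textbf{Parameters.} Let $N$ be a large integer. We use stages $j=0,\dots,J$, where $J:=\lceil\log_qN\rceil$. Stage $j$ has grid spacing $L_j:=2^{N-3j}$, block length $B_j$ and depth $W_j$. With $n_j:=\lfloor N/2^{j+1}\rfloor$, the parameters are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
 & q & W_j & B_j & \rho_0^2\\ \hline
\alpha>1/2 & 8 & 2L_j & L_j & c\,2^{-2\alpha N}\\
\alpha=1/2 & 4 & 2^{N+n_j} & 2^{N+n_{j+1}+1} & c\,N2^{-N}\\
\alpha<1/2 & 8^{\alpha/(1-\alpha)} & 2^{\lfloor(N-3j)/(1-\alpha)\rfloor} & W_j/2 & c\,2^{-N\alpha/(1-\alpha)}
\end{array}
\]
In every row $W_{j+1}<B_j$ and $J=O(\log N)$. In the middle row $2^J\le2\sqrt N$, so for large $N$ we have $n_j-n_{j+1}-1\ge N2^{-j-3}\ge1$ and $W_j\le2^{3N/2}\le L_j^2$. Hence, for large $N$, every triple $(L_j,B_j,W_j)$ satisfies the hypotheses of Lemma~\ref{lem:window}. In the three rows, the sum $\Sigma$ is at least
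\[
1,\qquad \log(W_j/B_j)\ge cN2^{-j},\qquad c(W_j/L_j)^{1-2\alpha},
\]
respectively. So $L_j^{-2\alpha}\Sigma$ is at least $L_j^{-2\alpha}$, $cN2^{-j}/L_j$ and $cL_j^{-\alpha/(1-\alpha)}$, respectively. If the constant in the table is small enough, a stage-$j$ trigger therefore has correlation at least
\begin{equation}\label{eq:rhoj}
\rho_j:=q^{j/2}\rho_0
\end{equation}
with every sample in its block.

\textbf{Sampler.} The stage-$j$ blocks are the intervals $[s,s+B_j)$ with $s\in B_j\mathbb{Z}$. They are nested across stages. A stage-$j$ block \emph{fires} if it is open and its trigger is at least $\theta_j:=\rho_ju/2$.
\begin{enumerate}
\item Collect every epoch of $L_0\mathbb{Z}\cap[1,T]$, and open all stage-$0$ blocks contained in $(W_0,T]$.
\item If a stage-$j$ block $[s,s+B_j)$ with $j<J$ fires, open the stage-$(j+1)$ blocks inside it and collect $L_{j+1}\mathbb{Z}\cap[s-W_{j+1},s+B_j)$.
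\item If a stage-$J$ block fires, collect all of its epochs.
\end{enumerate}
These rules collect every sample needed for the trigger of an open block. Whether a stage-$j$ block starting at $s$ fires is known after epoch $s-B_j$. All the epochs that it causes to be collected come later, because $W_{j+1}<B_j$. The rules thus define a valid sampler.

\subsection{Supporting Proofs}

The first lemma is the standard Gaussian level-one inequality (cf.~\cite{Talagrand96}).

\begin{lemma}\label{lem:level}
Let $\bm g\sim\mathcal{N}(\bm0,\bm I)$, let $h:\mathbb{R}^d\to[0,1]$, and let $M:=\E h(\bm g)>0$. Then $\|\E[h(\bm g)\bm g]\|^2\le2M^2\log(1/M)$.
\end{lemma}
\begin{proof}
For a unit vector $\bm e$ and $\lambda>0$, Jensen's inequality under the density $h/M$ gives
\[
\exp\big(\lambda\,\E[h(\bm g)\bm e^\top\bm g]/M\big)\le\E[h(\bm g)e^{\lambda\bm e^\top\bm g}]/M\le e^{\lambda^2/2}/M.
\]
Take logarithms and optimize over $\lambda$ and $\bm e$.
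\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix a sampler, a class of prevalence $p$, and an epoch $t\le T$. Below, $V_t(S)$ denotes the deterministic function $V_t(\cdot)$ evaluated at the random set $S$.

\emph{Step 1: conditioning.} For each $A\subseteq[1,s]$, the event $\{S\cap[1,s]=A\}$ is determined by $U$ and $(\xbf_i)_{i\in A}$. On this event, the law of the source given $\cF_s$ is therefore the Gaussian law obtained by conditioning on $(\xbf_i)_{i\in A}$.

\emph{Step 2: interpolation.} For $s=1,\dots,t$, we reveal the observation of epoch $s$ gradually over the time interval $[s-1,s]$. If $I_s=0$, nothing is revealed. If $I_s=1$, then given $\cF_{s-1}$, the sample $\xbf_s$ is an injective affine function of a standard Gaussian vector $\bm g_s$ of dimension at most $d$. At time $s-1+\lambda$ we reveal
\[
\bm\beta_s(\lambda):=\lambda\bm g_s+\bm b_s(\lambda),\qquad 0\le\lambda\le1,
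\]
where $\bm b_s$ is an independent Brownian bridge. Given the past, $\bm\beta_s$ is a standard Brownian motion ending at $\bm g_s$. Let $(\cG_\tau)_{0\le\tau\le t}$ be the resulting filtration, with $\cG_0=\sigma(U)$. At an integer time $s$, it consists of $\cF_s$ and of bridges that carry no information about the source.

Let $\bm m_\tau$ and $\Gamma_\tau$ be the conditional mean and covariance of $\xbf_t$ given $\cG_\tau$. Suppose $I_s=1$. Given $\cG_{s-1}$, Gaussian regression yields $\xbf_t=\bm m_{s-1}+Q_s\bm g_s+\bm\xi_s$, where $\bm\xi_s$ is centered Gaussian and independent of $\bm\beta_s$. Hence $\xbf_t$ is conditionally Gaussian at all times, with
\[
\bm m_{s-1+\lambda}=\bm m_{s-1}+Q_s\bm\beta_s(\lambda),\qquad
\Gamma_{s-1+\lambda}=\Gamma_{s-1}-\lambda Q_sQ_s^\top .
\]
If $I_s=0$, we put $Q_s=0$. Define
\[
Y_\tau:=\tr(\bm I-\Gamma_\tau),\qquad M_\tau:=\E[\eta(\xbf_t)\mid\cG_\tau].
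\]
The process $Y$ is continuous and nondecreasing, with $Y_0=0$ and, by Step~1, $Y_t=V_t(S)$. The process $M$ is a bounded martingale with $M_0=p$. It is continuous, because on each unit interval the new information is a Brownian path.

\emph{Step 3: quadratic variation.} Let $\zeta$ be the first time at which $Y_\tau=v$ or $M_\tau=(1+\epsilon)p$, with $\zeta=\infty$ if there is no such time in $[0,t]$. Up to time $\zeta$, the matrix $\bm I-\Gamma_\tau$ is positive semidefinite with trace at most $1/2$, so $\Gamma_\tau\succeq\bm I/2$.

We have $M_\tau=F(\bm m_\tau,\Gamma_\tau)$ for $F(\bm m,\Gamma):=\E\eta(\bm m+\Gamma^{1/2}\bm g)$. For $\Gamma\succ0$ this function is smooth, and
\[
\nabla_{\bm m}F=\Gamma^{-1/2}\,\E[\eta(\bm m+\Gamma^{1/2}\bm g)\,\bm g].
\]
By It\^o's formula and Lemma~\ref{lem:level}, up to time $\zeta$,
\[
d\langle M\rangle_\tau=\|Q_s^\top\nabla_{\bm m}F\|^2\,d\tau\le\|\nabla_{\bm m}F\|^2\,dY_\tau\le4M_\tau^2\log(1/M_\tau)\,dY_\tau\le16p^2\Lambda\,dY_\tau .
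\]
The last step uses $M_\tau\le2p\le1/2$ and the fact that $z^2\log(1/z)$ increases on $(0,1/2]$. Therefore
\begin{equation}\label{eq:qv}
\langle M\rangle_{\zeta\wedge t}\le16p^2\Lambda\,\min\{V_t(S),v\}.
\end{equation}

\emph{Step 4: stopping.} If $I_t=1$, then $Y_t=d>v$, so $\zeta\le t$. By optional stopping,
\begin{equation}\label{eq:stop}
\E[I_t\eta(\xbf_t)]\le\E[\eta(\xbf_t);\,\zeta\le t]=\E[M_\zeta;\,\zeta\le t]\le(1+\epsilon)p\Pr\{\zeta\le t\}.
\end{equation}
On the event $\{\zeta\le t\}$, either $V_t(S)\ge v$ or $M_{\zeta\wedge t}-p=\epsilon p$. The Burkholder--Davis--Gundy inequality~\cite[Ch.~IV]{Revuz99} states that a continuous martingale $X$ with $X_0=0$ satisfies $\E\sup_{\tau\le t}|X_\tau|^{2k}\le c_k\E\langle X\rangle_t^k$, where $c_k$ depends only on $k$. We apply it to $X_\tau=M_{\zeta\wedge\tau}-p$. With Markov's inequality and~\eqref{eq:qv}, it gives
\begin{equation}\label{eq:zeta}
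\Pr\{\zeta\le t\}\le\Pr\{V_t(S)\ge v\}+c_k\Big(\frac{16\Lambda}{\epsilon^2}\Big)^k\int_0^vkw^{k-1}\Pr\{V_t(S)\ge w\}\,dw.
\end{equation}

\emph{Step 5: summation.} Applying the definition of $H$ to each realization of $S$ gives
\[
\sum_{t=1}^T\Pr\{V_t(S)\ge w\}\le H(w)\,\E|S|.
\]
Insert~\eqref{eq:zeta} into~\eqref{eq:stop}, sum over $t$, and divide by $p\,\E|S|$. This proves~\eqref{eq:converse} with $C_k=k16^kc_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Let $D_t:=\E[\eta(\xbf_t)\mid\cF_{t-1}]/p$. Since $\E D_t=1$, we have $\E(D_t-1)_+=\E(1-D_t)_+$, and so
\[
\E[I_t\eta(\xbf_t)]/p=\E[I_tD_t]\le\E I_t+\E(1-D_t)_+ .
\]
If nothing was collected before $t$, then $D_t=1$. If the last collected epoch before $t$ is $t-k$, the Markov property gives $D_t=(P^k\eta)(\xbf_{t-k})/p\ge1-\operatorname{sep}(k)$. For each $k$, this case occurs at no more than $|S|$ epochs $t$. Summing over $t$ proves the bound.

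For tightness, let the chain redraw its state from a nonatomic law $\pi$ with probability $1/\tau$ at each epoch, and keep its state otherwise. Then $\operatorname{sep}(k)=(1-1/\tau)^k$, and the bound equals $\tau$. Let the class be a set of measure $p$. Collect $\xbf_1$, and keep collecting as long as the last sample is in the class. As $T\to\infty$, the expected number of class samples tends to $h=p\tau/(1-p)$, and $\E|S|\to1+h$. The gain tends to $\tau/(1-p+p\tau)$, which tends to $\tau$ as $p\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
Choose $\beta=\beta(d,\epsilon)>0$ so that the first coordinate of a uniform unit vector in $\mathbb{R}^d$ has absolute value below $\beta$ with probability at most $\epsilon/2$. Take $K\ge16d\beta^{-2}\log(4/\epsilon)$. Since $\Lambda\ge2K$, and $u^2\sim2\Lambda$ as $p\to0$, we can also take $K$ large enough that $u^2\ge\Lambda$. Set
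\[
\theta:=\tfrac12\beta u\sqrt{v/d},\qquad y:=\frac{\beta^2v\Lambda}{16d}.
\]
Then $\theta^2/2\ge2y$, $y\ge\log(4/\epsilon)$ and $y\ge v\Lambda/K$. It follows that
\begin{equation}\label{eq:theta}
e^{-\theta^2/2}\le(\epsilon/4)\,e^{-v\Lambda/K}.
\end{equation}
As each $Z_t$ is standard normal, \eqref{eq:theta} proves statement~(2).

Statement~(1) is trivial for $t\in A$, so let $t\in\cT\setminus A$. The covariance matrix of $\hat{\xbf}_t$ has trace $V_t(A)\ge v$, so $\rho_t^2\ge v/d$. This matrix also equals $\Cov(\xbf_t,\hat{\xbf}_t)$, so $\Cov(\xbf_t,Z_t)=\rho_t\bm e_t$. Hence
\[
Z_t=\rho_t\bm e_t^\top\xbf_t+\sqrt{1-\rho_t^2}\;\xi,
\]
with $\xi$ standard normal and independent of $\xbf_t$. Given $\|\xbf_t\|\ge u$, the direction of $\xbf_t$ is uniform. With conditional probability at least $1-\epsilon/2-\epsilon/4$, we thus have both $|\bm e_t^\top\xbf_t|\ge\beta u$ and $|\xi|<\theta$. In that case $|Z_t|\ge2\theta-\theta=\theta$, which proves~(1).

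The gain for the outlier class is therefore at least $(1-\epsilon)/(|A|/|\cT|+\epsilon e^{-v\Lambda/K})$. By the definition of $H$ and stationarity, we can choose $A\subseteq\cT$ among the positive epochs with $|A|/|\cT|$ arbitrarily close to $1/H(v)$. This gives~\eqref{eq:achieve}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
(1) The hypothesis gives $H(w)\le(2v/w)^bH(v)$ for $w\le v$. For the upper bound, apply~\eqref{eq:converse} with $\epsilon=1$, $v=1/\Lambda$ and $k>b$. The integral is $O(v^kH(v))$. For the lower bound, apply~\eqref{eq:achieve} with $\epsilon=1/3$ and $v=K(b+1)\log\Lambda/\Lambda$. Then $e^{v\Lambda/K}=\Lambda^{b+1}\ge H(v)$ for small $p$.

(2) Fix $\epsilon$. Apply~\eqref{eq:converse} with $k=1$ and $v=1/(\Lambda\log\Lambda)$. The integral is $O(v\log(1/v))=O(1/\Lambda)$, so $G(p)\le(1+\epsilon+o(1))\,c\log\Lambda$. Applying~\eqref{eq:achieve} with $v=K\log\Lambda/\Lambda$ gives $G(p)\ge(\frac{1-\epsilon}{1+\epsilon}-o(1))\,c\log\Lambda$. Now let $\epsilon\to0$.
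\end{proof}

In the next two proofs, $\Pi_A$ is the orthogonal projection in $L^2$ onto the span of the coordinates of $(\xbf_s)_{s\in A}$. For a nondegenerate source and any centered scalar variable $X$, the linear regression formula gives
\begin{equation}\label{eq:proj}
\E(\Pi_AX)^2\le c_0^{-1}\sum_{s\in A}\|\Cov(\xbf_s,X)\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Fix $0<a_1<a<a_2<1$. Suppose $A$ has no epoch in $(t-\ell,t]$. Applying~\eqref{eq:proj} to $A\cap(-\infty,t]$ and to each coordinate of $\xbf_t$ gives
\[
V_t(A)\le c_0^{-1}\sum_{k\ge\ell}\|R(k)\|_F^2\le Ca_2^{2\ell}.
\]
This is below $v$ for some integer $\ell=\log(1/v)/(2\log(1/a_2))+O(1)$. At most $\ell|A|$ epochs $t$ have an element of $A$ in $(t-\ell,t]$, so $H(v)\le\ell$.

Conversely, $V_k(\{0\})=\|R(k)\|_F^2\ge a_1^{2k}$ for all large $k$, so $H(v)\ge\log(1/v)/(2\log(1/a_1))-O(1)$. Letting $a_1,a_2\to a$ gives $H(v)\sim\log(1/v)/(2\log(1/a))$. Corollary~\ref{cor:law}(2) completes the proof.
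\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\emph{Upper bound.} The source is nondegenerate because $f$ is bounded below. We show that
\begin{equation}\label{eq:Hlong}
H(v)\le C\psi(1/v)\qquad(0<v\le1/2).
\end{equation}
This suffices. Indeed, for some $b$ we have $\psi(yz)\le Cy^b\psi(z)$ whenever $y\ge1$ and $z\ge2$. Then~\eqref{eq:converse} with $\epsilon=1$, $v=1/\Lambda$ and $k>b$ gives $G(p)\le C\psi(\Lambda)$. To prove~\eqref{eq:Hlong}, fix $A$ and note that $V_t(A)\le\E(\Pi_Ax_t)^2$.

Suppose $\alpha>1/2$, and put $\ell:=\lceil v^{-1/(2\alpha)}\rceil$. At most $(2\ell+1)|A|$ epochs lie within distance $\ell$ of $A$. By~\eqref{eq:proj}, the sum of $V_t(A)$ over all other epochs is at most
\[
C|A|\sum_{k>\ell}k^{-2\alpha}\le C|A|\ell^{1-2\alpha}\le C|A|\ell v.
\]
So at most $C|A|\ell$ of them have $V_t(A)\ge v$, which proves~\eqref{eq:Hlong} in this case.

Suppose $\alpha\le1/2$. Use the spectral representation to write $x_t=x_t'+x_t''$, where the independent processes $x'$ and $x''$ carry the frequencies $|\omega|\le\omega_0$ and $|\omega|>\omega_0$, respectively. Take $\omega_0=cv^{1/\alpha}$, with $c$ small enough that $\E(x_t')^2\le v/4$. By the triangle inequality in $L^2$, $V_t(A)\ge v$ implies $\E(\Pi_Ax_t'')^2\ge v/4$. Let $R''$ be the covariance function of $x''$. By~\eqref{eq:proj} and Parseval's identity,
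\[
\sum_{t\in\mathbb{Z}}\E(\Pi_Ax_t'')^2\le c_0^{-1}|A|\sum_{k\in\mathbb{Z}}R''(k)^2\le C|A|\int_{\omega_0}^{\pi}\omega^{2\alpha-2}\,d\omega .
\]
The integral is $O(\log(1/v))$ if $\alpha=1/2$, and $O(v^{2-1/\alpha})$ if $\alpha<1/2$. Dividing by $v/4$ proves~\eqref{eq:Hlong}.

\emph{Lower bound.} We use the sampler of Appendix~\ref{app:cascade} for the class $\{x\ge u\}$, where $u^2\sim2\Lambda$. Since $q>1$, we can fix $K\ge1$ such that
\[
\sum_{j\ge0}8^{j+1}e^{-Kq^j}\le\min\{\epsilon,1\}/2 .
\]
Let $N$ be the largest integer for which $\rho_0^2u^2\ge8K$. From the table, $2^N\asymp\psi(\Lambda)$, with constants that now also depend on $\epsilon$. By~\eqref{eq:rhoj}, $\theta_j^2/2\ge Kq^j$.

We first bound the recall. Let $t$ lie in an open stage-$0$ block, which holds for all but $O(W_0)$ epochs. The trigger of the stage-$j$ block containing $t$ can be written as $\rho x_t+\sqrt{1-\rho^2}\,\xi$, where $\rho\ge\rho_j$ and $\xi$ is standard normal and independent of $x_t$. Given $x_t\ge u$, we have $\rho x_t\ge2\theta_j$, so this trigger falls below $\theta_j$ with probability at most $e^{-Kq^j}$. If none of the $J+1$ triggers falls below its threshold, then $x_t$ is collected. By a union bound, the recall is at least $1-\epsilon/2-O(W_0/T)$, which is at least $1-\epsilon$ for large $T$.

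We next bound the cost. Each trigger is standard normal, so a stage-$j$ block fires with probability at most $e^{-Kq^j}$. At most $T/B_j$ such blocks can be open. One that fires adds at most $2B_j/L_{j+1}$ samples if $j<J$, and at most $B_J$ samples if $j=J$. Since $q^J\ge N$,
\[
\frac{\E|S|}{T}\le2^{-N}\Big(1+2\sum_{j<J}8^{j+1}e^{-Kq^j}\Big)+e^{-KN}\le3\cdot2^{-N}.
\]
This proves the second claim of the theorem. Taking $\epsilon=1/2$ gives $G(p)\ge2^N/6\ge c\,\psi(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Fix $\gamma\in(0,1)$. Since $R(k)\to0$, there is an $\ell$ such that the first coordinates of $\xbf_\ell,\xbf_{2\ell},\dots$ have pairwise correlations at most $\gamma$. Slepian's inequality~\cite{Slepian62} states that raising the correlations of standard Gaussian variables stochastically lowers their maximum. The largest first coordinate among $\xbf_1,\dots,\xbf_T$ therefore stochastically dominates
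\[
\sqrt\gamma\,\xi_0+\sqrt{1-\gamma}\max_{1\le i\le T/\ell}\xi_i,
\]
where the $\xi_i$ are independent standard normal variables. As $\sqrt{1-\gamma}>1-\gamma$, it exceeds $(1-\gamma)\sqrt{2\log T}+\delta$ with probability tending to one.

Consider the class of samples whose first coordinate is at least $(1-\gamma)\sqrt{2\log T}$. Its prevalence is $p=T^{-(1-\gamma)^2+o(1)}$. By the covering property, the sampler collects a member of this class with probability at least $1/2-o(1)$. Hence $p\,G(p)\,\E|S|\ge1/2-o(1)$. By Theorem~\ref{thm:short} or~\ref{thm:long}, $G(p)=T^{o(1)}$, so $\E|S|\ge T^{(1-\gamma)^2-o(1)}$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
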